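# Inapproximability of Consecutive-Block Channel Allocation in SC-FDMA with On-Off Channels

Claude

*Autonomous unpublished manuscript*

**Abstract**—Localized single-carrier frequency-division multiple access (SC-FDMA) gives each user one block of adjacent channels. Maximizing utility under this rule is known to be NP-hard, as is meeting all demands with minimum power or a minimum number of channels. We strengthen these results to explicit gaps. Our instances use the logarithmic rate function, two gain values (one of them zero), and a total power limit that is never active. For every ε > 0, it is NP-hard to distinguish an instance in which all demands can be met from one in which no allocation delivers more than a fraction 137/153 + ε ≈ 0.8954 of the total demand. Assuming the Unique Games Conjecture, the fraction drops to 6401/7449 + ε ≈ 0.8593. The bounds limit the approximation of maximum utility, and they carry over to weighted job interval selection and to contiguous allocation with binary additive valuations. The second bound comes from nested blocks and a two-level dictatorship test whose branches are not pairwise independent.

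**Keywords:** channel allocation, hardness of approximation, interval selection, single carrier frequency division multiple access

## I. INTRODUCTION

A localized SC-FDMA scheduler divides the spectrum into blocks of consecutive channels and gives at most one block to each user. Lei, Yuan, Ho and Sun [1] studied three versions of this task, called **Max-Utility**, **Min-Power**, and **Min-Channel**. They proved all three NP-hard, extending work of Lee et al. [2]. They also gave a graph labeling algorithm that is exact for user-invariant and channel-invariant input and nearly optimal in simulations. Their theorems do not say how much throughput a polynomial-time scheduler must lose in the worst case. We address that question.

With arbitrary utilities, **Max-Utility** is the weighted job interval selection problem. The best published guarantee known to us is 1/2 [3], [4]. A fraction 1 − 1/e − ε is achievable for unit weights [5] and for bounded weights [6]. For unit weights and time windows, the fraction has recently reached 11/12 − ε [7]. On the negative side, there is no approximation scheme unless P = NP [8], [9]. When utility is a sum of per-channel rates, the problem is welfare maximization with contiguous bundles. That problem is NP-hard [10], even for binary values [11].

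The strongest explicit bounds that we know come from the generalized assignment problem. When its item sizes are polynomially bounded, it is a special case of **Max-Utility** with arbitrary utilities, each bin becoming a run of channels. Chakrabarty and Goel [12] showed that beating 10/11 ≈ 0.9091 for generalized assignment is NP-hard. Viswanathan [13] lowered this to 129/145 ≈ 0.8897 under the Unique Games Conjecture (UGC). We quote [13] from memory, and no proof below depends on it. The utilities produced by this embedding are not sums of per-channel rates.

Our results hold in the rate model of [1], with on-off channel gains and an inactive total power limit.

- It is NP-hard to approximate **Max-Utility** within any constant fraction above 137/153 ≈ 0.8954. This improves the unconditional bound 10/11.
- Under the UGC, the same holds above 6401/7449 ≈ 0.8593. This improves the bound 129/145 obtained under the same assumption.
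- In the yes-instances of both reductions, every demand can be met. Hence, under the respective assumptions, no polynomial-time algorithm guarantees a larger fraction of the total demand on feasible instances of **Min-Power** or **Min-Channel**, even if partial service counts and cost is ignored.

Several ingredients are borrowed. Letting one large item compete with many small ones is the device of [12]. The ternary gadget of Section IV is of the same kind as the one behind [13], and we feed it with a theorem of Chan [14]. The three-string parity test is due to Håstad [15]. The decoding of labels from influences follows [16], and the use of pairwise independence follows [17]. What we add is a layout that nests blocks under additive rates, and the two-level test of Section V with its analysis.

## II. SYSTEM MODEL AND PROBLEM DEFINITIONS

There are $M$ users and $N$ linearly ordered channels. An *allocation* gives each user $i$ a possibly empty block $b_i$ of consecutive channels, and the blocks are disjoint. A user holding block $b$ transmits with power at most $\min\{P^u/|b|,P^s\}$ on each channel. With bandwidth and noise normalized to one, its rate on channel $j$ at power $p$ is $\log_2(1+pg_{ij})$. The utility $u_{ib}$ is the sum of these rates over $b$ at full power. The *throughput* of an allocation is $\sum_i u_{ib_i}$.

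**Max-Utility** asks for maximum throughput. In **Min-Power** and **Min-Channel**, each user $i$ must receive a rate of at least $d_i$, and the total power or the number of allocated channels is minimized. We write $\Delta=\sum_i d_i$ for the total demand.

An instance is *on-off* if $P^s=1$, $P^u\ge N$, and every $g_{ij}\in\{0,1\}$. Channel $j$ is *good* for user $i$ if $g_{ij}=1$. In an on-off instance, $u_{ib}$ is the number of channels in $b$ that are good for $i$. One promise problem will serve for all three objectives.

**[Demand-Gap($\alpha$)]** Given an on-off instance with demands, distinguish the *yes* case, in which some allocation meets every demand, from the *no* case, in which every allocation has throughput at most $\alpha\Delta$. □

## III. A TREE LAYOUT OF THE SPECTRUM

### A. Motivation

We use two kinds of users. A *long* user earns its rate by occupying a long stretch of the spectrum. A *short* user needs one channel and has a few candidates, all lying inside such stretches. Serving the long users therefore shuts out candidates of the short users.

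Additive rates cause a difficulty. A long user may take half of its stretch and still earn half of its rate, and so separate two candidates that we want to be shut out together. We prevent this by cutting the stretch into many slices, each holding a full copy of the inner structure. Candidates that should share their fate go into the same slice.

### B. Tree Representation

A *layout* has the following parts.

1. A rooted ordered tree whose layers alternate between *slices* and *nodes*. The root and the leaves are slices, and every node has exactly $D$ child slices. The root has level 0. The nodes of the $\ell$-th node layer, and their slices, have level $\ell$.
2. A rational weight $\omega(t)>0$ for every node $t$. The sum of all node weights is $\omega_{\rm tot}$.
3. A partition of the nodes into *groups*. The nodes of a group have equal level and equal weight. Every group has one or two long users.
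4. A rational probability distribution on *requests*. A request is a set of at most $\kappa$ leaves.

Fix a rational $\varepsilon>0$. Take an integer $Z$ that is at least $\kappa/\varepsilon$ times the number of leaves. Choose it so that $\varepsilon Z$, every $Z\omega(t)/D$, and $Z$ times every request probability are integers. Create $Z$ short users whose requests realize the distribution exactly.

The channels are written in depth-first order.

- A node $t$ consists of its $D$ slices in sequence. Each slice consists of a *marker* followed by a *body*.
- The marker has $Z\omega(t)/D$ channels. They are good exactly for the long users of the group of $t$. The root has no marker.
- The body of a non-leaf slice consists of its child nodes.
- The body of a leaf has one channel for each short user whose request contains the leaf, good for that user only. It ends with an *idle* channel, which is good for nobody.
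- After the tree comes a *pool* of $\varepsilon Z$ channels, good for all short users.

A short user has demand 1. A long user has demand $Z\omega(t)$, where $t$ is any node of its group. In both applications, $D$, $\kappa$ and $\omega_{\rm tot}$ are bounded by constants, the tree has polynomial size, and all weights and probabilities have a polynomially bounded common denominator. The construction then takes polynomial time.

### C. Allocations and Covers

A *cover* is a set $X$ of non-root slices, none of which is an ancestor of another. A slice of node $t$ has weight $\omega(t)/D$, and $\omega(X)$ is the total weight of $X$. A leaf is *dead* if it or one of its ancestors lies in $X$. Let ${\rm fail}(X)$ be the probability that a random request contains only dead leaves, and put

$${\rm val}(X)=\omega(X)+1-{\rm fail}(X).$$

**Lemma 1.** *(a) Suppose each long user can be given a node of its group, so that these nodes are distinct, none is an ancestor of another, and their slices form a cover $X$ with ${\rm fail}(X)\le\varepsilon$. Then all demands can be met.*

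*(b) Given an allocation, let $X$ consist of the slices whose body lies in the block of a long user of their own group. Then $X$ is a cover, and the throughput is at most*

$$Z\big({\rm val}(X)+2\varepsilon+2\omega_{\rm tot}/D\big).$$

*Proof:* (a) Each long user takes all channels of its node. A short user whose request has a leaf that is not dead takes its channel in that leaf. At most $\varepsilon Z$ short users remain, and each takes one pool channel.

(b) Bodies are nonempty, and different levels have different long users. Since blocks are disjoint, $X$ is a cover.

Suppose the block of a long user meets $k\ge1$ markers of a node $t$ in its group. Then it contains the bodies of the first $k-1$ of the corresponding slices. A group has at most two long users, so the long users together earn at most $Z(\omega(X)+2\omega_{\rm tot}/D)$.

The pool contributes at most $\varepsilon Z$. Consider a short user that holds two or more of its good channels outside the pool. These lie in different leaves, so its block contains an idle channel. The number of such users is thus at most the number of leaves, and outside the pool they earn at most $\varepsilon Z$ in total. Every other short user earns at most 1 outside the pool, and earns nothing there if all its leaves are dead. These users contribute at most $Z(1-{\rm fail}(X))$. ■

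## IV. PROBLEM COMPLEXITY

Consider the ternary code

$$\mathcal C=\{(s,\,t,\,s+t,\,s+2t): s,t\in\mathbb F_3\}.$$

Any two coordinates of a random codeword are uniform and independent. Every nonzero codeword has exactly one zero, and each position is the zero of exactly two nonzero codewords.

**Lemma 2.** *(a) A word of $\mathbb F_3^4$ differs in all four positions from no codeword if it lies in $\mathcal C$, and from exactly two codewords otherwise.*

*(b) Fix a position $i$ and symbols in the other three positions. Let $n_a$ count the codewords that differ from the fixed symbols in all three positions and have symbol $a$ in position $i$. Then $\sum_{a\in O}n_a\le|O|$ for every $O\subseteq\mathbb F_3$ with $|O|\ge2$.*

*Proof:* (a) The difference of two codewords has a zero, which gives the first claim. The minimum distance is three, so the nine Hamming balls of radius one around the codewords are disjoint. They therefore cover all 81 words. After translation by a codeword, a word outside $\mathcal C$ has a single nonzero symbol. The codewords that differ from it everywhere are exactly the two nonzero ones that vanish in that position.

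(b) Let $n=n_0+n_1+n_2$. Complete the fixed symbols by putting $a$ in position $i$. By (a), $n-n_a$ equals 0 if the result is a codeword, and 2 otherwise. At most one completion is a codeword. Hence $(n_0,n_1,n_2)$ is $(1,1,1)$ or a permutation of $(2,0,0)$. ■

A *constraint* consists of four distinct variables $v_1,\dots,v_4$ and a shift $h\in\mathbb F_3^4$. An assignment $A$ satisfies it if $(A(v_i)-h_i)_{i=1}^4\in\mathcal C$. Chan's theorem on balanced pairwise independent subgroups [14, Theorem 1.1], applied to $\mathcal C$, states the following. For every $\varepsilon>0$, given a list of constraints, it is NP-hard to distinguish whether some assignment satisfies a fraction at least $1-\varepsilon$, or every assignment satisfies a fraction at most $1/9+\varepsilon$.

**Theorem 3.** *Demand-Gap($\alpha$) is NP-hard for every constant $\alpha$ with $137/153<\alpha<1$.*

*Proof:* Take such a list, and let $p_v$ be the fraction of constraints containing variable $v$. Then $\sum_v p_v=4$. By taking disjoint copies of the list, we may assume that every $p_v\le\varepsilon$.

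The layout has one level, with $D\ge1/\varepsilon$. Its nodes are the pairs $(v,a)$ with $a\in\mathbb F_3$, and $\omega(v,a)=p_v/9$. They are sorted by $a$, which divides the tree's channels into three regions. The three nodes of a variable form a group with two long users. To draw a request, choose a constraint and a codeword $c$ uniformly. Then, independently for $i=1,\dots,4$, choose a uniform slice of node $(v_i,h_i+c_i)$. We have $\omega_{\rm tot}=4/3$ and $\Delta=17Z/9$.

Suppose $A$ satisfies a fraction $1-\varepsilon$ of the constraints. Give the long users of $v$ the two nodes $(v,a)$ with $a\ne A(v)$. By Lemma 2(a), no request from a satisfied constraint fails. By Lemma 1(a), all demands can be met.

Now suppose every assignment satisfies a fraction at most $1/9+\varepsilon$, and take any allocation. At most two long users have a block that meets two regions. Remove their blocks, which loses at most $\varepsilon Z$ of throughput. Let $X$ be the cover of Lemma 1(b) for the remaining allocation. Let $\theta_{v,a}$ be the fraction of the slices of $(v,a)$ that lie in $X$. Each long user now meets at most one node of its group, so $\sum_a\theta_{v,a}\le2$. Moreover,

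$${\rm val}(X)=\sum_v\frac{p_v}{9}\sum_a\theta_{v,a}+1-\mathbb E\prod_{i=1}^4\theta_{v_i,h_i+c_i}.\tag{1}$$

For each $v$, expression (1) is affine in the vector $\theta_v$. The polytope $\{\theta_v\in[0,1]^3:\sum_a\theta_{v,a}\le2\}$ has integral vertices. To bound (1) from above, we may therefore assume that every $\theta_{v,a}$ is 0 or 1. Each set $O_v=\{a:\theta_{v,a}=0\}$ is then nonempty.

If $|O_v|\ge2$, replace $O_v$ by one of its elements, chosen uniformly. The first sum in (1) grows by $p_v(|O_v|-1)/9$. Consider a constraint with $v=v_i$, and fix one element $z_j\in O_{v_j}$ for each $j\neq i$. A codeword $c$ starts to fail only if $h_j+c_j\ne z_j$ for all $j\ne i$ and $h_i+c_i$ was removed from $O_v$. By Lemma 2(b), the expected number of such codewords is at most

$$(1-1/|O_v|)\,|O_v|=|O_v|-1.$$

The failure term thus grows by at most $p_v(|O_v|-1)/9$ in expectation. Some choice does not decrease (1).

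After repeating this step, all sets $O_v$ are singletons and define an assignment. The first sum is then $8/9$. By Lemma 2(a), the failure term is $2/9$ times the fraction of violated constraints. Hence

$${\rm val}(X)\le\frac89+1-\frac29\Big(\frac89-\varepsilon\Big)=\frac{137}{81}+\frac{2\varepsilon}9.$$

By Lemma 1(b), the original throughput is at most $Z(137/81+6\varepsilon)$. This is at most $\alpha\Delta$ for small $\varepsilon$. ■

## V. A STRONGER BOUND FROM NESTED BLOCKS

### A. Motivation

We now let requests branch inside slices. The following distribution of bits shows what is gained.

**Example 1.** Take three branches, each with a parent bit and two child bits. A branch *survives* if its parent bit is 0 and at least one child bit is 0. Choose $(a_1,a_2,a_3)$ and $(c_1,c_2,c_3)$ independently and uniformly among the triples of even parity. Give branch $i$ the parent bit $a_i$ and the child bits $c_i$ and $c_i+a_{i+1}$. Bits are added modulo 2 and indices modulo 3.

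Some branch always survives. If all $a_i$ are 0, then some $c_i$ is 0, and branch $i$ survives. Otherwise exactly one $a_i$ is 0. Then $a_{i+1}=1$, so the two child bits of branch $i$ differ, and it survives.

Within a branch the three bits are independent, so each branch survives with probability only $3/8$. Three pairwise independent events of equal probability need probability at least $1/2$ to cover the sample space. The branches are therefore not pairwise independent. Their pairwise dependence, however, passes through the sum of two child bits. We show that an allocation cannot exploit this dependence unless it encodes a good labeling.

### B. The Two-Level Test

A *unique game* has a bipartite graph with sides $V$ and $W$, and a permutation $\pi_e$ of $\{1,\dots,R\}$ for every edge $e$. A labeling $\lambda$ satisfies $e=(v,w)$ if $\pi_e(\lambda(w))=\lambda(v)$. The *value* of the game is the largest fraction of edges that a labeling satisfies. The UGC [18] asserts that for every $\delta>0$ there is an $R$ for which it is NP-hard to distinguish value at least $1-\delta$ from value at most $\delta$. One may assume that all vertices of $V$ have the same degree [16], [19], and that no vertex is isolated. A *random* $w\in W$ means the endpoint of a uniform edge.

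Strings lie in $\{0,1\}^R$ and are added modulo 2. We write $(x\circ\pi)_r=x_{\pi(r)}$. For a rational $\gamma\in(0,1/2]$, the test proceeds as follows.

1. Choose $v\in V$ uniformly, and three independent uniform edges $e_i=(v,w_i)$ at $v$.
2. Choose independent uniform strings $a_1,a_2,c_1,c_2$. Put $a_3=a_1+a_2$ and $c_3=c_1+c_2$.
3. For each $i$, make a copy of the triple $(a_i,c_i,a_{i+1})$. Resample every bit of every copy independently with probability $\gamma$. Compose the three strings of copy $i$ with $\pi_{e_i}$, and call the result $(x_i,y_i,q_i)$.
4. Output three branches. Branch $i$ has the *parent* $(w_i,x_i)$ and the *children* $y_i$ and $y_i'=y_i+q_i$.

Given a labeling $\lambda$, call a parent $(w,x)$ *marked* if $x_{\lambda(w)}=0$. Call a child $y$ of this parent marked if $y_{\lambda(w)}=0$.

We use standard Fourier analysis on the Boolean cube [20]. The characters are $\chi_\beta$, and the noise operator $T_\rho$ multiplies $\chi_\beta$ by $\rho^{|\beta|}$. The hypercontractive inequality states that $\|T_\rho f\|_{p'}\le\|f\|_p$ whenever $1<p\le p'$ and $\rho^2\le(p-1)/(p'-1)$.

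**Lemma 4.** *For every $\eta\in(0,1)$ there are $\gamma,\delta>0$, independent of $R$, with the following properties.*

*(a) If $\lambda$ satisfies a fraction at least $1-\delta$ of the edges, then with probability at least $1-\eta$ some branch has a marked parent and a marked child.*

*(b) Suppose the game has value at most $\delta$. Let $\varphi(w,x,s,y)\in[0,1]$ be any function, where $s$ ranges over a finite set. Let $s_1,s_2,s_3$ be independent and uniform. Then*

$$\mathbb E\prod_{i=1}^3\varphi(w_i,x_i,s_i,y_i)\,\varphi(w_i,x_i,s_i,y_i')\ \ge\ z^3-\eta,
\qquad z=\mathbb E_{w,x,s}\big(\mathbb E_y\,\varphi(w,x,s,y)\big)^2 .$$

*Proof:* Choose a rational $\gamma\le\eta/18$, then $\tau\in(0,1)$ with $5\tau^{\gamma/8}\le\eta/2$, and then $\delta\le\eta\gamma\tau^2/8$. Put $\rho=\sqrt{1-\gamma}$.

(a) With probability at least $1-3\delta-9\gamma\ge1-\eta$, the three edges are satisfied and none of the nine bits in coordinate $\lambda(v)$ is resampled. Example 1 then applies to that coordinate.

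(b) Define

$$\Phi_w(x,y,q)=\mathbb E_s\,\varphi(w,x,s,y)\,\varphi(w,x,s,y+q),$$

$$G_v(x,y,q)=\mathbb E_{e=(v,w)}\,\Phi_w(x\circ\pi_e,\;y\circ\pi_e,\;q\circ\pi_e).$$

Put $K_v=T_\rho G_v$ and $H_v=T_\rho K_v$, where $T_\rho$ acts on all $3R$ bits. These functions take values in $[0,1]$. Given $v$ and the strings of step 2, the branches are independent. The expectation to be bounded is therefore $\mathbb E_vQ_v$, where

$$Q_v=\mathbb E\prod_{i=1}^3H_v(a_i,c_i,a_{i+1}).$$

Also, $\mathbb E_v\,\mathbb E G_v=z$.

*Few vertices have an influential coordinate.* Let ${\rm Inf}_r(f)$ be the sum of the squared Fourier coefficients of $f$ over the characters that involve at least one of $x_r,y_r,q_r$. Call $v$ *smooth* if ${\rm Inf}_r(K_v)\le\tau$ for every $r$. We have

$$\sum_r{\rm Inf}_r(T_\rho\Phi_w)\le\max_n n(1-\gamma)^n\le1/\gamma.$$

Hence the list $L_w=\{r:{\rm Inf}_r(T_\rho\Phi_w)\ge\tau/2\}$ has at most $2/(\gamma\tau)$ elements.

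If $v$ is not smooth, label it by some $r$ with ${\rm Inf}_r(K_v)>\tau$. Influences are convex and at most 1. So at least a fraction $\tau/2$ of the edges $e=(v,w)$ at $v$ have $\pi_e^{-1}(r)\in L_w$. Label each $w$ by a uniform element of $L_w$, if there is one. In expectation this satisfies a fraction at least $\Pr[v\text{ is not smooth}]\cdot\gamma\tau^2/4$ of the edges. Therefore

$$\Pr[v\text{ is not smooth}]\le4\delta/(\gamma\tau^2)\le\eta/2.\tag{2}$$

Fix a smooth $v$ and drop its subscript. For a function $f(x,y,q)$, write $f_\beta(x,q)=\mathbb E_y\,f(x,y,q)\chi_\beta(y)$. Averaging over $c_1$ and $c_2$ gives

$$Q=\sum_\beta\ \mathbb E\prod_{i=1}^3H_\beta(a_i,a_{i+1}).\tag{3}$$

Each pair $(a_i,a_{i+1})$ is uniformly distributed.

*The terms with $\beta\ne0$.* Let $\nu=1+\rho^{-2}$, so that $2+\gamma\le\nu\le3$. We have $|H_\beta|\le1$ and $H_\beta=\rho^{|\beta|}T_\rho K_\beta$. By Hölder's inequality and hypercontractivity, the term of $\beta$ in (3) has absolute value at most

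$$\mathbb E|H_\beta|^3\le\mathbb E|H_\beta|^\nu\le\|K_\beta\|_2^\nu .$$

If $\beta_r=1$, then $\|K_\beta\|_2^2\le{\rm Inf}_r(K)\le\tau$. Since $\sum_\beta\|K_\beta\|_2^2\le1$, the terms with $\beta\neq0$ have total absolute value at most $\tau^{\gamma/2}$.

*The dependence on $q$.* Here we use that both children are evaluated by the same function. For fixed $e$, $x$ and $s$, put $\psi(y)=\varphi(w,x\circ\pi_e,s,y\circ\pi_e)$. Then

$$\mathbb E_y\,\psi(y)\psi(y+q)=\sum_\xi\hat\psi(\xi)^2\chi_\xi(q).$$

The coefficients on the right are nonnegative and sum to at most 1. Averaging over $e$ and $s$ and applying $T_\rho$ preserve both properties. Thus

$$K_0(x,q)=\sum_\xi m_\xi(x)\chi_\xi(q),\qquad m_\xi\ge0,\qquad\sum_\xi m_\xi\le1 .$$

For $\xi\ne0$, the mean $\mathbb E m_\xi$ is a nonconstant Fourier coefficient of $K$, so it is at most $\sqrt\tau$.

Let $J=T_\rho m_0$, which is a function of $x$ alone. Hypercontractivity with $p=2-\gamma$ and $p'=2$, together with $0\le m_\xi\le1$, gives

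$$\|H_0-J\|_2^2\le\sum_{\xi\ne0}\|T_\rho m_\xi\|_2^2\le\sum_{\xi\ne0}(\mathbb E m_\xi)^{2/(2-\gamma)}\le(\sqrt\tau)^{\gamma/(2-\gamma)}\le\tau^{\gamma/4}.$$

Both $H_0$ and $J$ take values in $[0,1]$. In the term $\beta=0$ of (3), replace the three factors $H_0(a_i,a_{i+1})$ by $J(a_i)$, one at a time. This changes the term by at most $3\tau^{\gamma/8}$.

*The remaining term.* Every nonconstant Fourier coefficient of $J$ has absolute value at most $\sqrt\tau$, and $\mathbb E J=\mathbb E G$. Hence

$$\mathbb E\,J(a_1)J(a_2)J(a_1+a_2)=\sum_\zeta\hat J(\zeta)^3\ge(\mathbb E G)^3-\sqrt\tau .$$

Together, the three estimates give $Q_v\ge(\mathbb E G_v)^3-5\tau^{\gamma/8}$ for smooth $v$. For the other vertices, $Q_v\ge0$. By (2) and Jensen's inequality,

$$\mathbb E_vQ_v\ge\mathbb E_v(\mathbb E G_v)^3-\eta\ge z^3-\eta.\qquad■$$

### C. The Four-Level Layout

We stack two copies of the test, using the constants of Table I.

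**Table I.** Constants of the layout. The entries of $A_\ell$, $B_\ell$ and $\Lambda_\ell=A_\ell+B_\ell$ are in units of $1/4500$.

| $\ell$ | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| $A_\ell$ | 1901 | 776 | 236 | 36 | 0 |
| $B_\ell$ | 4500 | 3375 | 2700 | 900 | 360 |
| $\Lambda_\ell$ | | 4151 | 2936 | 936 | 360 |
| $k_\ell$ | 3 | 2 | 3 | 2 | |

For $\ell=0,\dots,3$ and all $z\ge0$, these satisfy

$$A_{\ell+1}+B_{\ell+1}z\le A_\ell+B_\ell z^{k_\ell}.\tag{4}$$

Written out, the four inequalities are

$$\tfrac34z-z^3\le\tfrac14,\qquad\tfrac35z-\tfrac34z^2\le\tfrac3{25},\qquad\tfrac15z-\tfrac35z^3\le\tfrac2{45},\qquad\tfrac2{25}z-\tfrac15z^2\le\tfrac1{125}.$$

Their left sides are concave and attain the stated maxima at $z=1/2,\ 2/5,\ 1/3$ and $1/5$.

**Theorem 5.** *Assuming the UGC, Demand-Gap($\alpha$) is NP-hard for every constant $\alpha$ with $6401/7449<\alpha<1$.*

*Proof:* Fix a small rational $\varepsilon$. Put $\eta=\varepsilon/2$, take $D\ge1/\varepsilon$, and take $\gamma$ and $\delta$ from Lemma 4. We build a layout from a unique game with parameter $\delta$.

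*The tree.* A slice of level 0 or 2 has one child node for each pair $(w,x)$. A slice of level 1 or 3 has one child node for each string $y$. The slices of level 4 are the leaves.

A *random descent* starts at the root. From a slice it moves to a child node, with $w$ random and the string uniform, and then to a uniform slice of that node. A node $t$ of level $\ell$ has weight $\omega(t)=\Lambda_\ell\mu(t)$, where $\mu(t)$ is the probability that the descent visits $t$. Thus $\omega_{\rm tot}=\sum_\ell\Lambda_\ell<2$.

*The groups.* The path to a node of level $\ell$ contains $\ell$ strings. Two nodes are in the same group if their paths differ only by complementing some of these strings, with all vertices $w$ and slice indices unchanged. Each group of level $\ell$ has $2^\ell$ nodes of equal weight, and it has one long user. Therefore

$$\Delta=Z\Big(1+\sum_{\ell=1}^4 2^{-\ell}\Lambda_\ell\Big)=\frac{7449}{4500}\,Z.$$

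*The requests.* Run the test at the root. For each branch $i$, choose one uniform slice of node $(w_i,x_i)$. Inside that slice, choose a uniform slice of node $y_i$ and a uniform slice of node $y_i'$. All slice choices are independent. This yields six slices of level 2. Repeat the procedure independently from each of them. The request is the set of the at most 36 leaves obtained.

Since $R$ and $D$ are constants and all vertices of $V$ have the same degree, the construction is polynomial.

*The yes case.* Let $\lambda$ satisfy a fraction at least $1-\delta$ of the edges. Call a node marked if its name is a marked parent or a marked child. Complementing one string of a path changes the mark of that node only. Each group thus has exactly one node that is unmarked while all its ancestor nodes are marked. Give this node to the long user of the group.

No chosen node is an ancestor of another. A leaf is not dead if all four nodes above it are marked. By Lemma 4(a), applied at the root and then below one marked pair, a request contains such a leaf with probability at least $1-2\eta=1-\varepsilon$. By Lemma 1(a), all demands can be met.

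*The no case.* Suppose the game has value at most $\delta$, and let $X$ be any cover. For each slice $\sigma$ with no proper ancestor in $X$, we define a reward $r(\sigma)$ and a failure probability $F(\sigma)$.

- If $\sigma\in X$ has level $\ell$, put $r(\sigma)=\Lambda_\ell$ and $F(\sigma)=1$.
- If $\sigma\notin X$ is a leaf, put $r(\sigma)=F(\sigma)=0$.
- Otherwise, let $r(\sigma)$ and $z(\sigma)$ be the expectations of $r$ and $F$ at the next slice of a random descent from $\sigma$. At odd levels, put $F(\sigma)=z(\sigma)^2$. At even levels, let $F(\sigma)$ be the probability that the request procedure started at $\sigma$ produces only dead leaves.

At the root, $r=\omega(X)$ and $F={\rm fail}(X)$.

Let $\sigma\notin X$ have level 0 or 2. Put $\varphi(w,x,s,y)=1$ if slice $s$ of its child $(w,x)$ lies in $X$. Otherwise, let $\varphi(w,x,s,y)$ be the average of $F$ over the slices of node $y$ inside that slice. With this $\varphi$, the expectation in Lemma 4(b) is $F(\sigma)$, and the quantity $z$ there is $z(\sigma)$. At odd levels the corresponding bound holds by definition. So every non-leaf $\sigma\notin X$ of level $\ell$ satisfies

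$$F(\sigma)\ge z(\sigma)^{k_\ell}-\eta.\tag{5}$$

We show by downward induction on the level $\ell$ that

$$r(\sigma)\le A_\ell+B_\ell F(\sigma)+(4-\ell)\eta.\tag{6}$$

For $\sigma\in X$, this holds because $\Lambda_\ell=A_\ell+B_\ell$. For a leaf outside $X$, both sides are zero. In the remaining case, the induction hypothesis and (4) give

$$r(\sigma)\le A_{\ell+1}+B_{\ell+1}z(\sigma)+(3-\ell)\eta\le A_\ell+B_\ell z(\sigma)^{k_\ell}+(3-\ell)\eta .$$

Now (5) and $B_\ell\le1$ yield (6).

At the root $B_0=1$, so (6) gives ${\rm val}(X)\le1+A_0+4\eta$. By Lemma 1(b), every allocation has throughput at most $Z(6401/4500+8\varepsilon)$. This is at most $\alpha\Delta$ for small $\varepsilon$. ■

### D. Consequences for the Three Problems

**Corollary 6.** *Assume P ≠ NP. Let $\alpha^*=137/153$, or let $\alpha^*=6401/7449$ if the UGC is also assumed. For every constant $\alpha>\alpha^*$, no polynomial-time algorithm does any of the following.*

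1. *Attain a fraction $\alpha$ of the optimum on all on-off instances of* **Max-Utility**.
2. *Deliver a fraction $\alpha$ of the total demand on all feasible on-off instances of* **Min-Power** *or* **Min-Channel**, *within the power limits. This holds even if partial service counts and cost is ignored.*
3. *Attain a fraction $\alpha$ of the optimum for weighted job interval selection, or for utilitarian welfare with contiguous bundles and binary additive valuations.*

*Proof:* We may assume $\alpha\le1$. Choose $\alpha'\in(\alpha^*,\alpha)$. Run an algorithm of type 1 or 2 on an instance of Demand-Gap($\alpha'$), stopping it at its polynomial time bound. In the yes case it returns an allocation of throughput at least $\alpha\Delta$. In the no case there is no such allocation. This would decide a problem that is NP-hard by Theorem 3 or Theorem 5.

For item 3, an on-off instance is an instance of contiguous allocation with binary additive valuations. It is also a weighted job interval selection instance, with one job per user and polynomially many intervals. ■

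## VI. CONCLUDING REMARKS

The NP-hardness theorems of [1] extend to a loss of more than 10% of the total demand, and of more than 14% under the UGC. The loss occurs on fully serviceable instances with the logarithmic rate function and only two gain values. It applies to every polynomial-time scheduler, including the labeling algorithm of [1] with polynomially many labels per node.

The results have the following limits.

- They do not determine the approximation threshold of **Max-Utility**. A wide gap remains between the guarantee 1/2 of [3], [4] and the bound of Theorem 5.
- Theorem 5 is a reduction from unique games. Our argument gives its constant only as far as the UGC holds.
- The instances use long blocks, widely varying demands, and an inactive total power limit. They say nothing about the best ratio for bounded block lengths, or about the random fading instances simulated in [1].
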